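\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\hC}{\widehat C}
\newcommand{\hcC}{\widehat{\mathcal C}}
\newcommand{\lca}{\mathrm{lca}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\bf How fine a hierarchy can bottom-up\\ community detection resolve?}
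\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bottom-up algorithms estimate the smallest communities of a network and then merge them by average-linkage. Dreveton, Kuroda, Grossglauser and Thiran proved that this recovers the tree of a hierarchical stochastic block model when the average degree diverges and the link probabilities of consecutive levels differ by constant factors. We determine how small these differences can be, for a fixed number of well-separated primitive communities of linear size. With $N$ nodes and average degree of order $d=o(N)$, no algorithm reliably resolves a relative gap of order $(Nd)^{-1/2}$. We construct an example in which average-linkage, applied to any almost exact local maximizer of the likelihood, attains this limit above \emph{half} of the exact recovery threshold. Below half of the threshold, it returns a wrong tree with high probability at gaps polynomially larger than the limit. We then show that the limit is attainable at every diverging degree. Starting from any almost exact clustering, a nearly linear-time correction reproduces the edge densities between the \emph{true} communities, with an error negligible compared with their fluctuations. As a consequence, the parameters of a sparse block model can be estimated with the same limit law as if the communities were known as soon as $d\to\infty$, whereas the classical condition is $d/\log N\to\infty$.
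\end{abstract}

\tableofcontents

\section{Introduction}

The communities of a network are often nested, and a dendrogram is the usual way to report this structure. Some branches of a dendrogram are long and others are short. A short branch states that two groups are slightly closer to each other than to a third one. To interpret it, one needs to know whether it reflects the network or the algorithm.

The \emph{hierarchical stochastic block model} (HSBM) makes this question precise. Its primitive communities are the leaves of a binary tree, and the probability of a link between two nodes is determined by the lowest common ancestor of their communities. Dreveton, Kuroda, Grossglauser and Thiran~\cite{DKGT} analyzed the \emph{bottom-up} strategy, which estimates the primitive communities and merges them according to their edge densities. They proved that any \emph{almost exact} clustering, that is, one with $o(N)$ errors among $N$ nodes, leads to the correct tree when the average degree tends to infinity. In their setting, the ratios between link probabilities do not depend on~$N$, so every branch is long.

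We ask how far this assumption can be relaxed. Let $g$ be the smallest relative gap between the link probabilities of an internal node of the tree and of its parent, and let $d$ be the order of the average degree. Throughout, the number of primitive communities is fixed, they have linear size, and they remain well separated from each other. Only the branches above them shrink.

We first record the information-theoretic limit. About $Nd$ edges join any two communities, so a gap of order $(Nd)^{-1/2}$ cannot be resolved reliably, even when the communities are revealed (Theorem~\ref{thm:lower}). Above the exact recovery threshold, average-linkage attains this limit because it works with the true communities.

We next show that it can miss the limit by a polynomial factor in sparser graphs (Theorem~\ref{thm:example}). Let $I$ be the Chernoff--Hellinger divergence of the model, so that the exact recovery threshold is $NI=\log N$. In an example with three communities, and for every almost exact local maximizer of the likelihood, the smallest gap that average-linkage resolves is
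\[
 e^{-(1+o(1))NI}\quad\text{if } \limsup\frac{NI}{\log N}<\frac12,
 \qquad\text{and of order}\quad (Nd)^{-1/2}\quad\text{if } \liminf\frac{NI}{\log N}>\frac12 .
\]
In the first regime, smaller gaps lead to a wrong tree with probability tending to one, which is worse than guessing.

One might expect this loss to be unavoidable, because below half of the threshold every clustering misplaces far more than $\sqrt N$ nodes. Our main result shows that it is not (Theorem~\ref{thm:main}). From any clustering with a small enough fraction of errors, and for $d$ larger than a constant, we estimate the edge densities between the true communities with relative error $O\big((e^{-cd}+N^{-1})/\sqrt N\big)$. When $d\to\infty$, however slowly, this is negligible compared with the fluctuations of these densities. Linkage on the corrected densities resolves every gap $g\gg (Nd)^{-1/2}$. For three subtrees of equal size, it even matches the constant in the lower bound. The estimate holds for block models without a hierarchy as well, and it extends the limit law of Bickel, Choi, Chang and Zhang~\cite{BCCZ}, with a different estimator, from $d\gg\log N$ to $d\gg1$.

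The correction relies on two observations. A suitable smooth refinement of the clustering is a contraction, so it forgets its starting point, and its errors can be reproduced on simulated graphs. Moreover, the effect of these errors on the edge counts has a very small variance. This forces its mean to vary slowly with the parameters, so the mean can be subtracted although the parameters are unknown.

Section~\ref{sec:model} presents the model. Section~\ref{sec:limits} contains the lower bound and the example, and Section~\ref{sec:corrected} the corrected algorithm. We compare with earlier work in Section~\ref{sec:discussion}. The proofs are in the appendices.

\paragraph{Notations}
We write $[N]=\{1,\dots,N\}$. The graph $G$ has node set $[N]$ and adjacency matrix $A$, and $G[S]$ is the subgraph induced by $S$. The Euclidean or Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and $e_1,\dots,e_K$ is the canonical basis of $\R^K$. An event holds with high probability (whp) if its probability tends to one. The standard Gaussian density and distribution function are $\phi$ and $\Phi$.

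\section{Hierarchies with Small Gaps}
\label{sec:model}

\subsection{Model}

In a \emph{stochastic block model} (SBM) with $K$ communities, the labels $\sigma_1,\dots,\sigma_N\in[K]$ are drawn independently from a distribution $\pi$. Given the labels, each pair $\{i,j\}$ is linked independently with probability $p_{\sigma_i\sigma_j}$. The communities are $C_a=\{i:\sigma_i=a\}$. We write
\[
 p_{ab}=\delta\,\kappa_{ab}\qquad\text{and}\qquad d=N\delta ,
\]
where $\delta$ is the sparsity factor. The number $K$ is fixed, whereas $\delta$, $\pi$ and the \emph{rates} $\kappa_{ab}$ may depend on~$N$.

\begin{assumption}[$M$-regularity]
\label{ass:regular}
For a constant $M\ge1$ and all $a,b\in[K]$, we have $\pi_a\ge1/M$ and $1/M\le\kappa_{ab}\le M$. Moreover, $\max_c|\kappa_{ac}-\kappa_{bc}|\ge1/M$ whenever $a\neq b$.
\end{assumption}

\begin{definition}
An SBM is an HSBM with tree $\cT$ if $\cT$ is a rooted binary tree with leaf set $[K]$ and $\kappa_{ab}=\kappa(\lca(a,b))$, where $\lca$ denotes the lowest common ancestor and $\kappa(\cdot)$ increases strictly from the root to the leaves. For $K\ge3$, its \emph{gap} is
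\[
 g=\min\big\{\kappa(u)-\kappa(\mathrm{parent}(u)) : u\text{ is an internal node other than the root}\big\}.
\]
\end{definition}

In an HSBM, the last condition of Assumption~\ref{ass:regular} holds if the rate of each leaf exceeds that of its parent by $1/M$. It places no restriction on $g$.

We always index a clustering $\hcC=(\hC_1,\dots,\hC_K)$ by a permutation that minimizes its number of misclassified nodes. A tree built on $\hcC$ is then a tree with leaf set $[K]$, and it is correct if it equals $\cT$. The clustering is \emph{almost exact} if the fraction of misclassified nodes tends to zero in probability.

\subsection{Average-Linkage}

The edge density between two sets of nodes is
\[
 \rho(S,S')=\frac{w(S,S')}{|S|\,|S'|},\qquad\text{where}\quad w(S,S')=\sum_{i\in S}\sum_{j\in S'}A_{ij}.
\]
\emph{Average-linkage} takes positive weights $\hat\pi_a$ and similarities $\hat p_{ab}$. It starts from the $K$ singletons and repeatedly merges the two groups $B,B'\subset[K]$ with the largest similarity, defined as the average of $\hat p_{ab}$ over $B\times B'$ with weights $\hat\pi_a\hat\pi_b$. The algorithm studied in~\cite{DKGT} uses $\hat\pi_a=|\hC_a|/N$ and $\hat p_{ab}=\rho(\hC_a,\hC_b)$. We call it \emph{plain linkage} on~$\hcC$.

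\section{Limits of Resolution}
\label{sec:limits}

\subsection{A Lower Bound for All Algorithms}

Contracting a short branch of a binary tree creates a node with three children, which can be resolved in three ways. Accordingly, fix a rooted tree in which one node $v$ has three children and all other internal nodes have two. Fix a positive $\pi$ and positive, strictly increasing rates on this tree. Let $\alpha_1,\alpha_2,\alpha_3$ be the $\pi$-masses of the three subtrees below $v$, and let $h>0$. For $\{i,j,k\}=\{1,2,3\}$, let $\cT_k$ be the binary tree in which subtrees $i$ and $j$ are joined at a new child of $v$, whose rate is
\[
 \kappa(v)+h\sqrt{\frac{\kappa(v)}{\alpha_i\alpha_j\,Nd}} .
\]
We denote by $\pr_k$ the law of the resulting HSBM.

\begin{theorem}
\label{thm:lower}
Suppose that $d\ge1$ and $\delta\to0$. Every estimator $\widehat\cT$, even one that is given the true communities, satisfies
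\[
 \limsup_{N\to\infty}\ \frac13\sum_{k=1}^3\pr_k\big(\widehat\cT=\cT_k\big)\ \le\ \Psi(h):=\int_\R\phi(x)\,\Phi(x+h)^2\,dx\ <\ 1 .
\]
\end{theorem}

The proof, a standard likelihood-ratio computation, is in Appendix~\ref{app:lower}. The theorem serves as the benchmark for the rest of the paper.

\subsection{Plain Linkage and Half of the Exact Recovery Threshold}

It would be easy to mislead plain linkage by placing $o(N)$ errors adversarially. We show that it is also misled by the clusterings that likelihood methods are designed to find.

\begin{definition}
A clustering is \emph{locally optimal} if moving a single node to another cluster never increases the joint likelihood of the labels and the graph. The likelihood is evaluated either at the true parameters $(\pi,p)$ or at the maximum likelihood parameters fitted to this clustering.
\end{definition}

This class contains the maximum a posteriori clustering, the joint maximizer of the likelihood over labels and parameters, and the fixed points of the iteration that alternates between fitting the parameters and reassigning the nodes.

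\begin{example}
\label{ex}
Let $K=3$, $\pi=(\frac13,\frac13,\frac13)$ and
\[
 \kappa=\begin{pmatrix}4&1+g&1\\ 1+g&4&1\\ 1&1&9\end{pmatrix},\qquad g>0,\quad g\to0 .
\]
This is an HSBM with gap $g$, in which communities $1$ and $2$ are siblings. Set $\lambda=d/3$. When $\delta\to0$, the minimal Chernoff--Hellinger divergence satisfies $NI=(1+o(1))\lambda$, so the exact recovery threshold of~\cite{AS} is $\lambda=\log N$.
\end{example}

\begin{theorem}
\label{thm:example}
Consider Example~\ref{ex} with $\lambda\to\infty$ and $\lambda=O(\log N)$. There exist clusterings that are both almost exact and locally optimal. Let $\hcC$ be any of them, and fix $\gamma\in(0,1/2)$.
\begin{enumerate}[(i)]
\item If $g\ge e^{-(1-\gamma)\lambda}$ and $g\sqrt{Nd}\to\infty$, then plain linkage on $\hcC$ returns the correct tree whp.
\item If $g\le e^{-(1+\gamma)\lambda}$ and $\lambda\le(\frac12-\gamma)\log N$, then plain linkage on $\hcC$ returns a wrong tree whp.
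\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:example} in Appendix~\ref{app:example}. When $\liminf\lambda/\log N>1/2$, the second condition in~(i) implies the first for small $\gamma$, and plain linkage reaches the order of Theorem~\ref{thm:lower}. When $\limsup\lambda/\log N<1/2$, it misses this order by a power of $N$. For instance, with $d=\log\log N$ it fails already at $g=(\log N)^{-1/2}$.

The reason is that about $Ne^{-\lambda}$ nodes of $C_1\cup C_2$ have more neighbors in the sibling community than in their own. A locally optimal clustering moves them, and each move removes edges from the cut between the siblings. The siblings therefore look less similar than they are.

\section{Tree Recovery at the Optimal Resolution}
\label{sec:corrected}

\subsection{Corrected Linkage}

The algorithm receives the graph, a clustering $\hcC$, and the values of $M$ and $\delta$.\footnote{When $\delta\to0$, it need not be known. Round the edge density of $G$ down to a power of two. Whp the result takes one of two deterministic values, and with either of them as sparsity factor the model is $4M^2$-regular.}

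\paragraph{Parameters and statistics.}
We describe an SBM by $\theta=(\pi,m)$, where $m_{ab}=\pi_a\pi_b\kappa_{ab}$. This is a point of the affine space $\cA$ of pairs $(\pi,m)$ with $\sum_a\pi_a=1$ and $m$ symmetric. The \emph{profile} of community $a$ is the vector $q_a(\theta)=(\pi_b\kappa_{ab})_{b\in[K]}$. A \emph{soft clustering} $x=(x_1,\dots,x_N)$ assigns a probability vector $x_i\in\R^K$ to each node, and its statistic is
\[
 T(x)=\Big(\frac1N\sum_ix_i,\ \ \frac1{Nd}\sum_{i,j}A_{ij}\,x_ix_j^{\top}\Big)\in\cA .
\]
The true labels give the soft clustering $z$ with $z_i=e_{\sigma_i}$, and $\hcC$ gives $\hat z$ in the same way. The link probabilities encoded by $T(z)$ are exactly the densities $\rho(C_a,C_b)$. Our aim is to estimate $T(z)$.

Let $\tau=1/(40M^2)$. By compactness, there is $r=r(K,M)\in(0,1)$ with the following property. Every point of $\cA$ within distance $2r$ of an $M$-regular point $\theta$ is $2M$-regular, and its profiles are within $\ell_1$-distance $\tau/2$ of those of $\theta$. Fix a cubic lattice in $\cA$ with covering radius $r/8$.

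\paragraph{Smooth refinement.}
Let $\nu\in\cA$ be $2M$-regular. Its profiles are at mutual $\ell_1$-distance at least $10\tau$. With $\bar e=(1/K,\dots,1/K)$ and $\varphi(s)=\min\{1,\max\{0,5-s\}\}$, define
\begin{equation}
\label{eq:F}
 f(y)=\bar e+\sum_{a=1}^K\varphi\Big(\frac{\|y-q_a(\nu)\|_1}{\tau}\Big)(e_a-\bar e),
 \qquad
 F(x)_i=f\Big(\frac1d\sum_jA_{ij}x_j\Big).
\end{equation}
At most one term of the sum over $a$ is nonzero, so $F(x)$ is again a soft clustering. A node whose neighborhood is within $4\tau$ of a profile receives the corresponding label, and a node far from all profiles receives $\bar e$.

\begin{algo}[Corrected linkage]
\label{algo}
Let $t=\lceil3\log_2N\rceil$.
\begin{enumerate}
\item Let $\nu$ be the lattice point nearest to $T(\hat z)$, and let $\cB$ be the closed ball of $\cA$ with center $\nu$ and radius $r$. If $\cB$ contains a point that is not $2M$-regular, run plain linkage and stop.
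\item Compute $\widehat T=T(F^t(\hat z))$, where $F^t$ is the $t$-th iterate of~\eqref{eq:F}.
\item Set $\theta_0=\nu$. For $k=0,\dots,t-1$:
\begin{enumerate}
\item sample new labels $z^*$ and a new graph from the SBM with parameter $\theta_k$;
\item on this graph, and with the same $\nu$, compute $R_k=T(F^t(z^*))-T(z^*)$;
\item let $\theta_{k+1}$ be the Euclidean projection of $\widehat T-R_k$ onto $\cB$.
\end{enumerate}
\item Write $\theta_t=(\hat\pi,\hat m)$ and $\hat p_{ab}=\delta\hat m_{ab}/(\hat\pi_a\hat\pi_b)$. Return $(\hat\pi,\hat p)$ and the tree obtained from them by average-linkage.
\end{enumerate}
\end{algo}

The algorithm makes $O(\log N)$ sweeps over each of $O(\log N)$ graphs, so it uses $O(Nd\log^2N)$ arithmetic operations in expectation.

\subsection{Recovering the Densities between the True Communities}

\begin{theorem}
\label{thm:main}
For all $K$ and $M$, there are positive constants $\eta,d_0,c,C$ such that the following holds. Consider an $M$-regular SBM with $d\ge d_0$ and $\delta\le1/(4M)$, and set $\chi=e^{-cd}+1/N$. Let $\hcC$ be a clustering, which may depend on the graph in any way, and let $\beta$ be the probability that it misclassifies more than $\eta N$ nodes. Then, for every $s>0$, the output of Algorithm~\ref{algo} satisfies
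\[
 \max_a\Big|\hat\pi_a-\frac{|C_a|}N\Big|+\max_{a,b}\frac{|\hat p_{ab}-\rho(C_a,C_b)|}{\delta}\ \le\ \frac{s\,\chi}{\sqrt N}
\]
with probability at least $1-\beta-C/N-C/s^2$.
\end{theorem}

We prove Theorem~\ref{thm:main} and its corollaries in Appendix~\ref{app:main}. The relative fluctuations of $\rho(C_a,C_b)$ are of order $(Nd)^{-1/2}$, and $\chi\sqrt d\to0$ as $d\to\infty$. Hence not knowing the communities has asymptotically no cost. As in~\cite{DKGT}, the initial clustering is an input. When $d\to\infty$ and $\delta\to0$, an almost exact one is provided, for example, by the spectral algorithm of~\cite{YP}.

\begin{corollary}
\label{cor:tree}
\begin{enumerate}[(i)]
\item Consider an HSBM that satisfies the assumptions of Theorem~\ref{thm:main} with $\beta\to0$. If $g\sqrt{Nd}\to\infty$, then Algorithm~\ref{algo} returns the correct tree whp.
\item Consider the setting of Theorem~\ref{thm:lower} with $\alpha_1=\alpha_2=\alpha_3$ and $d\to\infty$, and let $M$ be such that the three models are $M$-regular. If $\hcC$ is almost exact under $\pr_k$, then Algorithm~\ref{algo} returns $\cT_k$ with $\pr_k$-probability tending to $\Psi(h)$.
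\end{enumerate}
\end{corollary}

In Example~\ref{ex} with $d=\log\log N$, corrected linkage thus resolves $g=N^{-1/2}$. It does so from the same class of clusterings on which plain linkage fails at $g=(\log N)^{-1/2}$.

\begin{corollary}
\label{cor:clt}
Consider an $M$-regular SBM with $\pi$ and $\kappa$ fixed, $d\to\infty$ and $\delta\to0$. If $\hcC$ is almost exact, then, in distribution,
\[
 \sqrt N\,(\hat\pi-\pi)\to\mathcal N\big(0,\mathrm{diag}(\pi)-\pi\pi^\top\big),
 \qquad
 \sqrt{Nd}\,\Big(\frac{\hat p_{ab}}\delta-\kappa_{ab}\Big)\to\mathcal N\Big(0,\frac{(1+\one\{a=b\})\,\kappa_{ab}}{\pi_a\pi_b}\Big).
\]
The convergence holds jointly for $\hat\pi$ and all $a\le b$, with independent limits. This is the limit law of the maximum likelihood estimator that observes the labels.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

\subsection{Previous Work on Tree Recovery}

The closest result is \cite[Theorem~1]{DKGT}, which treats constant gaps. Its proof bounds the relative error of the estimated densities by a multiple of $d^{-1/2}$ plus the fraction of misclassified nodes. It therefore does not reach gaps below $d^{-1/2}$, and Corollary~\ref{cor:tree} improves on this by a factor $\sqrt N$. Earlier guarantees for linkage~\cite{CKM} and for recursive spectral bi-partitioning~\cite{Li,LLL} require at least logarithmic degrees. Peel and Schaub~\cite{PS} study how the levels of a hierarchy affect each other's detectability. Their question concerns the partitions themselves, whereas here the finest partition is easy to approximate and the difficulty lies in the order of the merges.

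\subsection{Previous Work on Parameter Estimation}

Bickel, Choi, Chang and Zhang~\cite{BCCZ} proved that the maximum likelihood and variational estimators behave as if the labels were observed when $d/\log N\to\infty$. Tang, Cape and Priebe~\cite{TCP} studied the efficiency of spectral estimators in denser graphs. Rate-optimal clustering algorithms make $Ne^{-(1+o(1))NI}$ errors~\cite{YP}; see~\cite{LWY,Zhou} for recent refinements. Counting the edges incident to these errors shows that plug-in estimates are efficient above half of the exact recovery threshold. Theorem~\ref{thm:example} shows that this argument cannot be pushed further.

In sparser graphs, the method of moments~\cite{BCL} gives $\sqrt N$-consistent estimators from counts of acyclic subgraphs, under conditions that fail when all communities have the same expected degree. This excludes, for instance, the balanced binary tree SBM. Cycle counts give consistent estimators in the symmetric two-community model~\cite{MNS}. We are not aware of an earlier estimator, polynomial-time or not, that is proved to attain the limit law of Corollary~\ref{cor:clt} when $d=o(\log N)$.

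\subsection{Origin of the Techniques}

Step~3 of Algorithm~\ref{algo} is the iterative bootstrap of Kuk~\cite{Kuk}, a form of indirect inference~\cite{GMR,GDMV}. Rounding a preliminary estimate to a lattice is Le Cam's discretization device~\cite[Section~5.7]{vdV}. The sparsity of small subgraphs, and the smallness of the components formed by atypical nodes, are standard tools for planted problems since Alon and Kahale~\cite{AK}; see also~\cite{CO}. The discrepancy between the optimal and the planted cut, which drives Theorem~\ref{thm:example}, was analyzed for the bounded-degree planted bisection model in~\cite{CCKS}. Our contribution on the technical side is the refinement~\eqref{eq:F}, together with the variance bound that makes the bootstrap a contraction (Lemmas~\ref{lem:fixed} and~\ref{lem:variance}).

\section{Conclusion}

For a fixed number of well-separated communities of linear size, the constant gaps assumed in~\cite{DKGT} can be reduced to any $g\gg(Nd)^{-1/2}$, and no further. Below half of the exact recovery threshold, plain linkage on a likelihood-based clustering can fail polynomially far from this limit, while corrected linkage attains it.

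Our results are asymptotic. We have not optimized the constants $\eta$ and $d_0$, and we make no claim about networks of moderate size. We also leave open the smallest constant degree at which gaps $g\gg N^{-1/2}$ can be resolved, and the case of a growing number of communities.

\appendix

\section{Two Preliminary Lemmas}

\begin{lemma}
\label{lem:linkage}
In an HSBM with gap $g$, suppose that $|\hat p_{ab}-p_{ab}|<\delta g/2$ for all $a\ne b$. Then average-linkage, with any positive weights, returns $\cT$.
\end{lemma}

\begin{proof}
Suppose by induction that each current group is the set of leaves below a node of $\cT$. The similarity of two groups with lowest common ancestor $u$ differs from $\delta\kappa(u)$ by less than $\delta g/2$. If they are not siblings, then there are two current groups that are siblings and whose parent lies strictly below $u$. The rate of this parent is at least $\kappa(u)+g$, so this second pair has a larger similarity. Hence only siblings are merged.
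\end{proof}

\begin{lemma}
\label{lem:sparse}
Consider an SBM with all rates at most $2M$, and condition on the labels. Let $\eps>0$ and $0<\eta\le\eps/(16eM)$. If $d$ and $N$ are large enough in terms of $M,\eps,\eta$, then with probability at least $1-N^{-20}$:
\begin{enumerate}[(a)]
\item every set of $s\le8\eta N$ nodes spans at most $\eps ds$ edges;
\item every set of at most $\eta N$ nodes is incident to at most $4M\eta Nd$ edges.
\end{enumerate}
Moreover, for every node $j$ and every $s\ge1$,
\begin{equation}
\label{eq:connected}
 \sum_{S\ni j,\ |S|=s}\pr\big(G[S]\text{ is connected}\big)\le(2eMd)^{s-1}.
\end{equation}
\end{lemma}

We often use the following consequence of (a): in a set $S$ with $|S|\le8\eta N$, at least half of the nodes have at most $4\eps d$ neighbors in $S$.

\begin{proof}
A set of size $s$ spans at most $Ms^2\delta$ edges in expectation. Let $y=eMs/(\eps N)$, which is at most $1/2$. By Chernoff's bound, (a) fails for some set of size $s$ with probability at most
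\[
 \Big(\frac{eN}s\Big)^sy^{\eps ds}=\Big(\frac{e^2M}{\eps}\,y^{\eps d-1}\Big)^s\le y^{\eps ds/2}.
\]
This is at most $N^{-\eps d/6}$ for $s\le\sqrt N$ and at most $2^{-\sqrt N}$ for larger $s$. A set as in (b) is incident to at most $2M\eta Nd$ edges in expectation, so (b) fails with probability at most $2^Ne^{-2M\eta Nd/3}$. Summing these bounds proves the first claim. By Cayley's formula, the sum in~\eqref{eq:connected} is at most $\frac{N^{s-1}}{(s-1)!}s^{s-2}(2M\delta)^{s-1}\le(2eMd)^{s-1}$.
\end{proof}

\section{Proofs for Section~\ref{sec:limits}}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $n_1,n_2,n_3$ be the numbers of nodes in the three subtrees. For $\{i,j,k\}=\{1,2,3\}$, let $W_k$ be the number of edges between subtrees $i$ and $j$, and set
\begin{equation}
\label{eq:Z}
 \mu_k=n_in_j\delta\kappa(v),\qquad Z_k=\frac{W_k-\mu_k}{\sqrt{\mu_k}} .
\end{equation}
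Then $\mu_k=(1+o_P(1))\alpha_i\alpha_j\kappa(v)Nd$, which tends to infinity. Under $\pr_k$, the link probability between subtrees $i$ and $j$ is $p(1+u_k)$, where $p=\delta\kappa(v)\to0$ and $u_k\sqrt{\mu_k}\to h$ in probability. Given the labels, $W_1,W_2,W_3$ are independent binomial variables. Hence $(Z_1,Z_2,Z_3)$ converges under $\pr_k$ to a Gaussian vector with mean $he_k$ and identity covariance.

The log-likelihood ratio of $\pr_k$ with respect to the model with $h=0$ is
\[
 W_k\log(1+u_k)+(n_in_j-W_k)\log\Big(1-\frac{pu_k}{1-p}\Big)=hZ_k-\frac{h^2}2+o_P(1),
\]
under each of the three laws. The average success probability is maximized by choosing the index with the largest likelihood. The success probability of this rule tends to $\pr(Y_1+h>\max\{Y_2,Y_3\})=\Psi(h)$, where $Y_1,Y_2,Y_3$ are independent standard Gaussian variables. \qed

\subsection{Proof of Theorem~\ref{thm:example}}
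\label{app:example}

The model is $9$-regular. Probabilities of events about edges are computed conditionally on the labels, on the event that $|C_a|=N/3+O(N^{2/3})$ for all $a$, which holds whp. A whp bound with $o(1)$ in an exponent means that the bound holds whp for every fixed positive slack. We write $\vol(S)=\sum_{i\in S}(1+\deg i)$.

\paragraph{Step 1: single-node moves.}
Let $\kappa^0$ be the rate matrix at $g=0$. For $y\in\R^3$, put
\[
 \ell_{ab}(y)=\sum_c\Big(y_c\log\frac{\kappa^0_{bc}}{\kappa^0_{ac}}-\lambda(\kappa^0_{bc}-\kappa^0_{ac})\Big).
\]
In particular, $\ell_{12}(y)=-\ell_{21}(y)=(y_2-y_1)\log4$. Consider a clustering $\hcC$, parameters $(\tilde\pi,\tilde p)$, and a node $i$ with $\hat y_c$ neighbors in $\hC_c$. The log-likelihood with $i$ in cluster $b$, minus the log-likelihood with $i$ in cluster $a$, equals
\[
 \Delta_i(a,b)=\log\frac{\tilde\pi_b}{\tilde\pi_a}+\sum_c\Big(\hat y_c\log\frac{\tilde p_{bc}}{\tilde p_{ac}}+\big(|\hC_c\setminus\{i\}|-\hat y_c\big)\log\frac{1-\tilde p_{bc}}{1-\tilde p_{ac}}\Big).
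\]
Let $\xi$ be the maximum of $\delta$ and of all the quantities $|\tilde\pi_a-\frac13|$, $\big||\hC_a|/N-\frac13\big|$ and $|\tilde p_{ab}/\delta-\kappa^0_{ab}|$. For small $\xi$, expanding the logarithms gives
\begin{equation}
\label{eq:delta}
 |\Delta_i(a,b)-\ell_{ab}(\hat y)|\le C\xi\,(\lambda+\deg i),
\end{equation}
with an absolute constant $C$.

Fix a small $\gamma'>0$. We choose a small $\zeta>0$ in terms of $\gamma'$, then $\eps$ in terms of $\zeta$, and then $\eta$ as in Lemma~\ref{lem:sparse}. For $i\in S$, let $y^S_c$ be the number of neighbors of $i$ in $C_c\setminus S$. For $b\neq\sigma_i$, say that $i$ is \emph{$S$-doubtful toward $b$} if
\[
 \ell_{\sigma_ib}(y^S)\ge-\zeta\,(\lambda+\|y^S\|_1),
\]
and that $i$ is \emph{$S$-doubtful} if this holds for some $b\ne\sigma_i$. By~\eqref{eq:delta}, for $\eps$ small enough,
\begin{equation}
\label{eq:doubt}
 \xi\le2\eta,\quad \Delta_i(\sigma_i,b)\ge0,\quad\|\hat y-y^S\|_1\le4\eps d
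 \quad\Longrightarrow\quad i\text{ is $S$-doubtful toward }b .
\end{equation}

Let $|S|\le\eta N$ and $\sigma_i=a$. The counts $y^S_c$ are independent binomial variables with means $\lambda(\kappa^0_{ac}+O(\eta)+o(1))$. Apply Markov's inequality to $\exp\big(\frac12\ell_{ab}(y^S)+\frac\zeta2(\lambda+\|y^S\|_1)\big)$, and use $\E e^{uY}\le\exp((e^u-1)\E Y)$ for binomial $Y$. This shows that $i$ is $S$-doubtful toward $b$ with probability at most
\[
 \exp\Big(-\lambda\big(H_{ab}-O(\zeta+\eta)-o(1)\big)\Big),
 \qquad H_{ab}=\frac12\sum_c\Big(\sqrt{\kappa^0_{ac}}-\sqrt{\kappa^0_{bc}}\Big)^2 .
\]
Here $H_{12}=1$ and $H_{13}=H_{23}=5/2$. With $\zeta$ small enough, $i$ is thus $S$-doubtful with probability at most $e^{-(1-\gamma')\lambda}$. It is $S$-doubtful toward some $b$ with $3\in\{a,b\}$ with probability at most $e^{-2\lambda}$. For fixed $S$, these events are independent across $i\in S$, and independent of $G[S]$.

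\paragraph{Step 2: existence.}
Start from any almost exact clustering. Move single nodes as long as this increases the likelihood at the true parameters. The process ends at a locally optimal clustering.

Let $V$ consist of the initial errors and of all nodes moved so far. While $|V|\le\eta N$, we have $\xi\le2\eta$. By~\eqref{eq:doubt}, a node $i$ that joins $V$ is then either $\{i\}$-doubtful or has more than $2\eps d$ neighbors already in $V$. The nodes of the first kind number $o_P(N)$. By Lemma~\ref{lem:sparse}(a), those of the second kind form at most half of $V$. Hence whp $|V|$ never reaches $\eta N$, and $|V|=o_P(N)$ at the end. The final clustering is therefore almost exact.

\paragraph{Step 3: most errors are isolated.}
Now let $\hcC$ be any almost exact, locally optimal clustering, and let $U$ be its set of misclassified nodes. Let $U_1$ consist of the nodes of $U$ that have degree at most $100\lambda$, have no neighbor in $U$, and are moved from $C_1$ to $\hC_2$ or from $C_2$ to $\hC_1$. We claim that whp
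\begin{equation}
\label{eq:vol}
 \vol(U)\le Ne^{-(1-o(1))\lambda}\qquad\text{and}\qquad\vol(U\setminus U_1)\le Ne^{-(2-o(1))\lambda}.
\end{equation}

We have $\xi=o_P(1)$. For fitted parameters, this follows from Lemma~\ref{lem:sparse}(b) with arbitrarily small $\eta$. We may thus assume that $\xi\le2\eta$, that $|U|\le\eta N$, and that Lemma~\ref{lem:sparse}(a) holds.

Let $S$ be a connected component of $G[U]$, of size $s$. All neighbors of $S$ outside $S$ are correctly classified. By local optimality and~\eqref{eq:doubt}, every node of $S$ with at most $4\eps d$ neighbors in $S$ is $S$-doubtful toward its assigned cluster. This applies to at least half of $S$, and to all of $S$ if $s\le4$. So $S$ contains at least $k_s$ nodes that are $S$-doubtful, where $k_1=1$ and $k_s=\max\{2,s/2\}$ for $s\ge2$. Also, $\vol(S)\le ds+X_S$, where $X_S$ is the number of edges leaving $S$.

For a fixed set $S$, the variable $X_S$ is dominated by a binomial variable with mean $9ds$. H\"older's inequality gives
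\[
 \E\big[(ds+X_S)\,\one\{S\text{ has at least $k_s$ nodes that are $S$-doubtful}\}\big]\le C'ds\,2^se^{-(1-2\gamma')\lambda k_s},
\]
where $C'$ depends on $\gamma'$. The variable inside the expectation is independent of $G[S]$. By~\eqref{eq:connected}, the components of size $s$ therefore contribute at most $N(C''d)^se^{-(1-2\gamma')\lambda k_s}$ to the expected volume.

This bound is at most $Ne^{-(1-3\gamma')\lambda}$ for $s=1$, and its sum over $s\ge2$ is at most $Ne^{-(2-5\gamma')\lambda}$. In the same way, the components of size one whose error involves community~$3$ contribute at most $Ne^{-(2-3\gamma')\lambda}$. Finally, expected degrees are at most $12\lambda$, so
\[
 \E\big[(1+\deg i)\one\{\deg i>100\lambda\}\big]\le e^{-100\lambda}\,\E e^{2\deg i}\le e^{-20\lambda}.
\]
As $\gamma'$ is arbitrary, Markov's inequality proves~\eqref{eq:vol}.

\paragraph{Step 4: proof of (i).}
For $a\ne b$,
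\[
 \frac{|\rho(\hC_a,\hC_b)-p_{ab}|}\delta\le O_P\Big(\frac{\vol(U)}N\Big)+O_P\big((Nd)^{-1/2}\big).
\]
By~\eqref{eq:vol}, this is $o_P(g)$, and Lemma~\ref{lem:linkage} applies.

\paragraph{Step 5: proof of (ii).}
By~\eqref{eq:vol}, we now have $\xi=O_P(g+e^{-\lambda/2}+N^{-1/2})=o_P(1/\lambda)$. The error in~\eqref{eq:delta} is thus $o_P(1)$, uniformly over the nodes of degree at most $100\lambda$.

The \emph{margin} of a node of $C_1\cup C_2$ is its number of neighbors in the sibling community minus its number of neighbors in its own community. Margins are integers, so local optimality has two consequences whp. First, every node of $U_1$ has a nonnegative margin. Second, let $P$ be the set of nodes of $C_1$ with positive margin and degree at most $100\lambda$. Then every node of $P$ with no neighbor in $U$ is misclassified.

We show that $P$ is large. Let $k=\lfloor2\lambda\rfloor$. By Stirling's formula, a node of $C_1$ has $k$ neighbors in $C_1$ and $k+1$ neighbors in $C_2$ with probability
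\[
 e^{-5\lambda+o(\lambda)}\frac{(4\lambda)^k\lambda^{k+1}}{k!\,(k+1)!}=e^{-(1+o(1))\lambda}.
\]
Let $E_i$ be the event that $i\in C_1$ has a positive margin. The events $E_i$ and $E_j$ share only the variable $A_{ij}$, and both are decreasing in it. Their covariance is therefore at most
\[
 4\delta\,\pr(E_i\mid A_{ij}=0)\,\pr(E_j\mid A_{ij}=0)\le16\delta\,\pr(E_i)\pr(E_j).
\]
Chebyshev's inequality and the bound on large degrees in Step~3 give $|P|\ge Ne^{-(1+o(1))\lambda}$ whp.

A node of $P\setminus U_1$ belongs to $U\setminus U_1$, or has a neighbor in $U\setminus U_1$, or has a neighbor in $U_1$. The first two cases account for at most $\vol(U\setminus U_1)$ nodes. In the third case, the node lies on an edge whose two endpoints have nonnegative margins. When this edge is disregarded, the two margins are independent of each other and of the edge, and both are at least $-1$. Such a margin $Y$ satisfies
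\[
 \pr(Y\ge-1)\le2\,\E2^{Y}\le2e^{\lambda-2\lambda+o(\lambda)}.
\]
The expected number of these edges is thus at most $Ne^{-(2-o(1))\lambda}$. We conclude that $|P\cap U_1|\ge Ne^{-(1+o(1))\lambda}$ whp.

No two nodes of $U_1$ are adjacent, so moving them reduces the cut between the siblings by the sum of their margins. Hence whp
\[
 w(\hC_1,\hC_2)\le w(C_1,C_2)-|P\cap U_1|+\vol(U\setminus U_1)\le w(C_1,C_2)-Ne^{-(1+o(1))\lambda}.
\]
The sum $|\hC_1|+|\hC_2|$ differs from $|C_1|+|C_2|$ by at most $|U\setminus U_1|$. The difference $|\hC_1|-|\hC_2|$ is at most $2|U|+O_P(\sqrt N)$ in absolute value. From $4xy=(x+y)^2-(x-y)^2$ and $1/N\le e^{-2\lambda}$, we get $|\hC_1||\hC_2|\ge|C_1||C_2|(1-e^{-(2-o(1))\lambda})$ whp. Therefore
\[
 \rho(\hC_1,\hC_2)/\delta\ \le\ 1+g+O_P(N^{-1/2})-e^{-(1+o(1))\lambda}.
\]
On the other hand, $\hC_3$ differs from $C_3$ only by nodes of $U\setminus U_1$, so
\[
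 \rho(\hC_1\cup\hC_2,\hC_3)/\delta\ \ge\ 1-O_P(N^{-1/2})-e^{-(2-o(1))\lambda}.
\]
Both $g$ and $N^{-1/2}$ are at most $e^{-(1+\gamma)\lambda}$. Thus $\rho(\hC_1,\hC_2)<\rho(\hC_1\cup\hC_2,\hC_3)$ whp. The right-hand side is a weighted average of $\rho(\hC_1,\hC_3)$ and $\rho(\hC_2,\hC_3)$. The first merge therefore involves $\hC_3$, and the tree is wrong. \qed

\section{Proofs for Section~\ref{sec:corrected}}
\label{app:main}

\subsection{Two Lemmas on the Smooth Refinement}

The function $f$ in~\eqref{eq:F} is $L$-Lipschitz for the Euclidean norm, with $L=K^{3/2}/\tau$. We fix $\eps$ and then $\eta$ such that
\begin{equation}
\label{eq:constants}
 \eps\le\frac\tau{16},\qquad 2L\sqrt{6\eps M}\le\frac12,\qquad
 \eta\le\min\Big\{\frac{\eps}{16eM},\ \frac{\tau}{4M(K+5)},\ \frac r{144M}\Big\}.
\end{equation}
From now on, $C$ and $c_1,c_2,\dots$ are positive constants that depend only on $K$ and $M$, and $C$ may change from line to line. The constant $d_0$ is chosen last. Since $N\ge d\ge d_0$, we may assume that $N$ is large.

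Fix a deterministic point $\nu\in\cA$ within distance $r/2$ of an $M$-regular point, and let $\cB$ be the ball with center $\nu$ and radius $r$. Write $q_a=q_a(\nu)$. By the choice of $r$, every $\theta\in\cB$ is $2M$-regular and satisfies $\|q_a(\theta)-q_a\|_1\le\tau$ for all $a$.

Call a node $j$ \emph{atypical} if $\|d^{-1}\sum_lA_{jl}z_l-q_{\sigma_j}\|_1>3\tau$. Let $\cE_\nu$ be the event that property (a) of Lemma~\ref{lem:sparse} holds and that at most $\eta N$ nodes are atypical. For a soft clustering $x$, let
\[
 D(x)=\{j:x_j\ne z_j\},\qquad\text{and let}\qquad\cX=\{x:|D(x)|\le2\eta N\}.
\]

\begin{lemma}
\label{lem:fixed}
For every $\theta\in\cB$, we have $\pr_\theta(\cE_\nu)\ge1-3N^{-20}$. On $\cE_\nu$, the map $F$ has a unique fixed point $\bar x$ in $\cX$, and $\|T(F^t(x))-T(\bar x)\|\le CN^{-2}$ for every $x\in\cX$.
\end{lemma}

Define $R=T(\bar x)-T(z)$ on $\cE_\nu$, and $R=0$ otherwise. This is a function of $(\sigma,G)$ that depends on $\nu$ but not on $\theta$. Let $b(\theta)=\E_\theta R$.

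\begin{lemma}
\label{lem:variance}
There is $c=c(K,M)>0$ such that, with $\chi=e^{-cd}+1/N$, all $\theta,\theta'\in\cB$ satisfy
\[
 \E_\theta\|R-b(\theta)\|^2\le\frac{\chi^2}N\qquad\text{and}\qquad\|b(\theta)-b(\theta')\|\le\chi\,\|\theta-\theta'\| .
\]
\end{lemma}

We first deduce the theorem and its corollaries, and then prove the two lemmas. We use several times that $\|T(x)\|\le2N$ for every graph and every soft clustering.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\theta$ be the true parameter and $T^\circ=T(z)$. Conditioning on the labels shows that
\begin{equation}
\label{eq:oracle}
 \E\|T^\circ-\theta\|^2\le C/N .
\end{equation}

The lattice point $\nu$ and the permutation that aligns $\hcC$ with the true communities depend on the data. To handle this, call a pair formed by a permutation and a lattice point a \emph{candidate} if the lattice point is within $r/2$ of the permuted $\theta$. There are at most $C$ candidates, they are deterministic, and Lemmas~\ref{lem:fixed} and~\ref{lem:variance} apply to each of them. Let $Z$ be the maximum of $\|R-b(\theta)\|$ over all candidates, evaluated on the observed graph and its true labels. Then $\E Z^2\le C\chi^2/N$. We omit the permutation from the notation.

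Let $\Omega$ be the event on which all of the following hold:
\begin{itemize}
\item $\hcC$ misclassifies at most $\eta N$ nodes;
\item property (b) of Lemma~\ref{lem:sparse} holds, and $\|T^\circ-\theta\|\le r/8$;
\item $\cE_\nu$ holds for every candidate.
\end{itemize}
Then $\pr(\Omega)\ge1-\beta-C/N$. We work on $\Omega$.

Each misclassified node changes the first component of $T$ by at most $2/N$. Each edge incident to such a node changes the second component by at most $4/(Nd)$. Hence $\|T(\hat z)-T^\circ\|\le18M\eta\le r/8$, and the point chosen in Step~1 satisfies $\|\nu-\theta\|\le3r/8$. So it is a candidate, the algorithm does not stop at Step~1, and both $\theta$ and $T^\circ$ lie in $\cB$. Since $\hat z\in\cX$, Lemma~\ref{lem:fixed} gives
\[
 \|\widehat T-T^\circ-b(\theta)\|\le Z+CN^{-2}.
\]
Let $Z_k=\|R_k-b(\theta_k)\|$. Condition on the data and on the earlier simulations, and apply both lemmas to the simulated graph, whose parameter is $\theta_k\in\cB$. This gives
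\[
 \E[Z_k^2\one_\Omega]\le C\big(\chi^2/N+N^{-4}+N^2\cdot N^{-20}\big)\le C\chi^2/N .
\]
The projection onto $\cB$ is $1$-Lipschitz and fixes $T^\circ$. Therefore
\begin{align*}
 \|\theta_{k+1}-T^\circ\|&\le\|\widehat T-R_k-T^\circ\|\le\|b(\theta)-b(\theta_k)\|+Z+Z_k+CN^{-2}\\
 &\le\chi\|\theta_k-T^\circ\|+\chi\|T^\circ-\theta\|+Z+Z_k+CN^{-2}.
\end{align*}
We have $\chi\le1/2$ for $d_0$ large. Iterating,
\[
 \|\theta_t-T^\circ\|\le2^{-t}+2\chi\|T^\circ-\theta\|+2Z+\sum_{k<t}2^{k+1-t}Z_k+CN^{-2}.
\]
By~\eqref{eq:oracle} and Minkowski's inequality, $\E[\|\theta_t-T^\circ\|^2\one_\Omega]\le C\chi^2/N$. The map $(\pi,m)\mapsto\big(\pi_a,\,m_{ab}/(\pi_a\pi_b)\big)_{a,b}$ is $C$-Lipschitz on $\cB$. It sends $\theta_t$ to $(\hat\pi_a,\hat p_{ab}/\delta)$ and $T^\circ$ to $(|C_a|/N,\rho(C_a,C_b)/\delta)$. Markov's inequality completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:tree} and~\ref{cor:clt}}

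\begin{proof}[Proof of Corollary~\ref{cor:tree}]
(i) The quantity $\chi\sqrt d$ is bounded. Theorem~\ref{thm:main} and Chebyshev's inequality give $|\hat p_{ab}-p_{ab}|=O_P(\delta/\sqrt{Nd})=o_P(\delta g)$ for $a\neq b$. Lemma~\ref{lem:linkage} applies.

(ii) All branches other than the new one have length bounded away from zero. By the argument of Lemma~\ref{lem:linkage}, whp the output is one of $\cT_1,\cT_2,\cT_3$, and it joins the two subtrees with the largest similarity. Since $\chi\sqrt d\to0$, Theorem~\ref{thm:main} shows that the similarity of subtrees $i$ and $j$ is
\[
 \frac{W_k}{n_in_j}+o_P\Big(\frac\delta{\sqrt{Nd}}\Big)=\delta\kappa(v)\Big(1+\frac{Z_k+o_P(1)}{\sqrt{\mu_k}}\Big),
\]
in the notation of~\eqref{eq:Z}. The ratios between $\mu_1,\mu_2,\mu_3$ tend to one. The algorithm thus selects the index that maximizes $Z_k+o_P(1)$, and its success probability tends to $\Psi(h)$.
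\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
The community sizes are multinomial. Given the labels, the edge counts within and between communities are independent binomial variables. The central limit theorem gives the stated limit law for $|C_a|/N$ and $\rho(C_a,C_b)$. Here the relative bias $1/|C_a|$ of $\rho(C_a,C_a)$ is negligible because $\delta\to0$. Since $\chi\sqrt d\to0$, Theorem~\ref{thm:main} transfers this law to $(\hat\pi,\hat p)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}

\paragraph{A tail bound.}
Call the labels \emph{balanced} if $\big||C_a|-\pi_aN\big|\le\eta N$ for all $a$. This fails with probability at most $N^{-20}$. For $j\in S$, call $j$ \emph{$S$-atypical} if
\[
 \Big\|\frac1d\sum_{l\notin S}A_{jl}z_l-q_{\sigma_j}\Big\|_1>2\tau .
\]
Condition on balanced labels, and let $|S|\le5\eta N$. The mean of $d^{-1}\sum_{l\notin S}A_{jl}z_l$ is within $2M(K+5)\eta\le\tau/2$ of $q_{\sigma_j}(\theta)$, and hence within $3\tau/2$ of $q_{\sigma_j}$. The coordinates of the sum are binomial with means at most $2Md$. By Bernstein's inequality,
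\begin{equation}
\label{eq:tail}
 \pr(j\text{ is $S$-atypical})\le e^{-c_1d}.
\end{equation}
For different $j\in S$, these events depend on disjoint sets of pairs, none of which lies inside $S$. They are therefore independent of each other and of $G[S]$.

\paragraph{The probability of $\cE_\nu$.}
Suppose that Lemma~\ref{lem:sparse}(a) holds and that some set $S$ of $\lceil\eta N\rceil$ nodes is entirely atypical. At least half of its nodes have at most $4\eps d\le\tau d$ neighbors in $S$, and these are $S$-atypical. By~\eqref{eq:tail} and a union bound over $S$ and its subsets, this has probability at most $4^Ne^{-c_1d\eta N/2}\le N^{-20}$. This proves the first claim. From now on, assume that $\cE_\nu$ holds.

\paragraph{$F$ maps $\cX$ into itself.}
Let $x\in\cX$. Suppose that $j$ is not atypical and has at most $\tau d/2$ neighbors in $D(x)$. Then $d^{-1}\sum_lA_{jl}x_l$ is within $4\tau$ of $q_{\sigma_j}$, so $F(x)_j=z_j$.

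Suppose that $W$ is a set of $\lceil\eta N\rceil$ nodes, each with more than $\tau d/2$ neighbors in $D(x)$. Then $W\cup D(x)$ has at most $3|W|\le8\eta N$ nodes, and it spans at least $\tau d|W|/4>3\eps d|W|$ edges. This contradicts Lemma~\ref{lem:sparse}(a). So fewer than $\eta N$ nodes have that many neighbors in $D(x)$, and $|D(F(x))|\le2\eta N$.

\paragraph{Contraction.}
Call a node \emph{light} if its degree is at most $3Md$. We have $\|\sum_lA_{jl}x_l\|_1=\deg j$ and $\|q_a\|_1\le2M$. Hence $F(x)_j=\bar e$ for every $x$ whenever $j$ is not light.

Let $S$ be a set of at most $8\eta N$ light nodes, and let $A_S$ be the adjacency matrix of $G[S]$. Every subgraph of $G[S]$ has a node of degree at most $2\eps d$. Removing such nodes one at a time orients the edges of $G[S]$ with out-degrees at most $2\eps d$ and in-degrees at most $3Md$. The squared operator norm of a nonnegative matrix is at most its largest row sum times its largest column sum. As $A_S$ is the sum of the oriented adjacency matrix and its transpose, \eqref{eq:constants} gives
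\begin{equation}
\label{eq:op}
 \frac Ld\,\|A_S\|_{\rm op}\le2L\sqrt{6\eps M}\le\frac12 .
\end{equation}

Let $x,y\in F(\cX)$, and let $S$ be the set of light nodes in $D(x)\cup D(y)\cup D(F(x))\cup D(F(y))$. Both $x-y$ and $F(x)-F(y)$ vanish outside $S$, and $|S|\le8\eta N$. By~\eqref{eq:op},
\[
 \|F(x)-F(y)\|\le\tfrac12\|x-y\| .
\]
The set $\cX$ is closed and $F$ is continuous. So $F$ has a unique fixed point $\bar x\in\cX$, and $\|F^t(x)-\bar x\|\le2^{1-t}\sqrt{2N}$ for every $x\in\cX$. Finally, $\|A\|_{\rm op}\le N$ gives $\|T(x)-T(y)\|\le3\sqrt N\,\|x-y\|$ for all soft clusterings, and $2^{-t}\le N^{-3}$. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}

Fix $\theta\in\cB$. Generate the graph from independent uniform variables $U_{ij}=U_{ji}$ on $[0,1]$, by setting $A_{ij}=\one\{U_{ij}\le p_{\sigma_i\sigma_j}\}$. The $N$ blocks $(\sigma_i,(U_{ij})_{j<i})$ are independent. Let $R^{(i)}$ be the value of $R$ after the $i$-th block is resampled. The Efron--Stein inequality~\cite[Theorem~3.1]{BLM}, applied to each coordinate, states that
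\begin{equation}
\label{eq:ES}
 \E\|R-b(\theta)\|^2\le\frac12\sum_{i=1}^N\E\|R-R^{(i)}\|^2 .
\end{equation}

Fix $i$, and mark the resampled configuration with a prime. The two configurations have the same law, and they differ only in the label of $i$ and in the edges at $i$. Let $H$ be their common subgraph on $[N]\setminus\{i\}$. The set
\[
 \Gamma=\big\{j\neq i:\min\{U_{ij},U'_{ij}\}\le2M\delta\big\}
\]
contains the neighbors of $i$ in both graphs. It is independent of $H$ and of all the labels, and $\E(1+|\Gamma|)^4\le Cd^4$.

Let $\mathcal G$ be the event that both configurations satisfy $\cE_\nu$ and have balanced labels. Its complement contributes at most $CN^{-18}$ to $\E\|R-R^{(i)}\|^2$.

\paragraph{Step 1: bad sets are rare.}
Call a nonempty set $S\subset[N]\setminus\{i\}$ \emph{bad} if $|S|\le4\eta N$, the graph $H[S]$ is connected, and at least half of the nodes of $S$ are $(S\cup\{i\})$-atypical. The \emph{weight} of $S$ is $d|S|+X_S$, where $X_S$ is the number of edges of $H$ leaving $S$. Let $Y_j$ be the largest weight of a bad set containing $j$. We set $Y_j=0$ if there is no such set, or if $\sigma$ is not balanced. The variables $Y_j$ are functions of $(\sigma,H)$, so they are independent of $\Gamma$.

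Condition on balanced labels, and fix a set $S$ of size $s\le4\eta N$. By~\eqref{eq:tail}, at least half of its nodes are $(S\cup\{i\})$-atypical with probability at most $2^se^{-c_1ds/2}$. The fourth moment of its weight is at most $C(ds)^4$. This event and the weight are jointly independent of $H[S]$. The Cauchy--Schwarz inequality and~\eqref{eq:connected} give
\begin{equation}
\label{eq:Y}
 \E Y_j^2\le\sum_{s\ge1}(2eMd)^{s-1}\,C(ds)^2\,2^{s/2}e^{-c_1ds/4}\le e^{-c_2d}.
\end{equation}

\paragraph{Step 2: resampling has a local effect.}
We work on $\mathcal G$. Let $\bar x$ and $\bar x'$ be the two fixed points, and let $D=\{j:\bar x_j\ne z_j\}$ and $D'=\{j:\bar x_j'\ne z_j'\}$. Let $S$ be a connected component of $H[(D\cup D')\setminus\{i\}]$. Then $|S|\le4\eta N$, and every neighbor $l\notin S\cup\{i\}$ of $S$ satisfies $\bar x_l=\bar x_l'=z_l$.

\emph{The set $S$ is bad.} At least half of its nodes have at most $4\eps d$ neighbors in $S$. Let $j$ be such a node, and suppose that $j\in D$; the case $j\in D'$ is identical. Since $F(\bar x)_j\neq z_j$, the vector $d^{-1}\sum_lA_{jl}\bar x_l$ is at $\ell_1$-distance more than $4\tau$ from $q_{\sigma_j}$. The terms with $l\in S\cup\{i\}$ have total norm at most $4\eps+1/d\le\tau$. Hence $j$ is $(S\cup\{i\})$-atypical.

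\emph{If $S\cap\Gamma=\emptyset$, then $\bar x=\bar x'$ on $S$.} In this case, the nodes of $S$ have the same neighbors in both graphs, and the two fixed points agree on all of these neighbors outside $S$. They also agree on the nodes of $S$ that are not light. Let $v$ be the restriction of $\bar x-\bar x'$ to the light nodes of $S$. The fixed point equations and~\eqref{eq:op} give $\|v\|\le\|v\|/2$, so $v=0$.

Let $W$ be the union of the components $S$ that meet $\Gamma$. We have shown that $\bar x=\bar x'$ outside $W\cup\{i\}$. In either graph, a component satisfies
\[
 \sum_{j\in S}(1+\deg j)\le2|S|+2\eps d|S|+X_S\le d|S|+X_S .
\]
Consequently, $\sum_{j\in W}(1+\deg j)\le Y:=\sum_{j\in\Gamma}Y_j$ in either graph.

\paragraph{Step 3: the variance.}
On $\mathcal G$, we can write
\[
 R=\Big(\frac1N\sum_j(\bar x_j-z_j),\ \ \frac1{Nd}\sum_{j,l}A_{jl}\big(\bar x_j\bar x_l^\top-z_jz_l^\top\big)\Big),
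\]
and similarly for $R^{(i)}$. There is one term for each node and each edge, and every term has norm at most $4/N$. The terms that involve no node of $W\cup\{i\}$ are the same in $R$ and in $R^{(i)}$. In each configuration, at most $Y$ terms involve a node of $W$.

The remaining terms involve $i$, and there are at most $1+|\Gamma|$ of them. In the first configuration they vanish unless $i\in D$, because the neighbors of $i$ outside $W$ are not in $D$. If $i\in D$, then either $i$ is atypical or $i$ has a neighbor in $D$. In the latter case, $W\neq\emptyset$ and $Y\ge1$. The same holds in the second configuration. Let $J$ be the indicator that $i$ is atypical in at least one configuration. On $\mathcal G$, we obtain
\[
 \|R-R^{(i)}\|\le\frac CN\,(1+|\Gamma|)\,(Y+J).
\]
By independence and~\eqref{eq:Y},
\[
 \E[(1+|\Gamma|)^2Y^2]\le\E(1+|\Gamma|)^4\,\max_j\E Y_j^2\le Cd^4e^{-c_2d}.
\]
An atypical node $i$ is $\{i\}$-atypical. So~\eqref{eq:tail} and the Cauchy--Schwarz inequality give $\E[(1+|\Gamma|)^2J\one_{\mathcal G}]\le Cd^2e^{-c_1d/2}$. Inserting these bounds in~\eqref{eq:ES}, we find
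\begin{equation}
\label{eq:var}
 \E_\theta\|R-b(\theta)\|^2\le\frac{e^{-c_3d}}N+CN^{-17}\qquad\text{for all }\theta\in\cB .
\end{equation}

\paragraph{Step 4: the Lipschitz bound.}
Let $u$ be a unit vector parallel to $\cA$, and let $\mathcal S=\partial_u\log\pr_\theta(\sigma,G)$ be the score of the model with observed labels. The sample space is finite, $R$ does not depend on $\theta$, and $\E_\theta\mathcal S=0$. Hence
\[
 \partial_ub(\theta)=\E_\theta\big[(R-b(\theta))\,\mathcal S\big].
\]
The score is a sum of centered, uncorrelated terms, one for each node and one for each pair of nodes. On $\cB$, a node term has variance at most $C$. A pair term has conditional variance $(\partial_up_{ab})^2/(p_{ab}(1-p_{ab}))\le C\delta$, because $|\partial_up_{ab}|\le C\delta$ and $\delta/(2M)\le p_{ab}\le1/2$. Thus $\E_\theta\mathcal S^2\le CNd$. By~\eqref{eq:var} and the Cauchy--Schwarz inequality,
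\[
 \|\partial_ub(\theta)\|^2\le Cde^{-c_3d}+CN^{-15}.
\]
Take $c=c_3/3$ and $d_0$ large enough. Then this bound is at most $\chi^2$, and the right-hand side of~\eqref{eq:var} is at most $\chi^2/N$. Since $\cB$ is convex, both claims follow. \qed

\end{document}
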